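# The Relaxed Constrained Shortest Path Problem: A Short Proof of Strong Polynomiality by a Single Sweep

Claude

*Autonomous unpublished manuscript*

**Abstract:** The constrained shortest path (CSP) problem asks for a cheapest $s$-$t$ path whose delay is at most $T$. Xiao, Thulasiraman, Xue and Jüttner showed that its Lagrangian relaxation can be solved in $O((m+n\log n)^2)$ time on a network with $n$ nodes and $m$ links. Their proof simulates Dijkstra's algorithm at the unknown optimal multiplier. We give a direct proof, valid for nonnegative costs and delays and one delay constraint. A single loop moves the multiplier from left to right, and each iteration uses up a node or a link. Hence $m+n+1$ ordinary shortest path computations give an optimal multiplier and an optimal fractional solution. The same count yields a variant that runs in $O(n(m+n)\log(m+n))$ time and so meets the original bound without Fibonacci heaps.

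**Keywords:** Constrained shortest path problem, Lagrangian relaxation, strongly polynomial algorithm, parametric shortest paths.

## I. Introduction

Routing problems often involve two additive measures: a cost to be minimized and a delay to be kept within a bound. The resulting CSP problem is NP-hard, so many methods begin with its linear programming relaxation, RELAX-CSP. The dual of this relaxation, DUAL-RELAX-CSP, asks for the maximum of a concave piecewise linear function $L(\lambda)$. One shortest path computation evaluates $L$ at one point. The difficulty lies in choosing the points, since parametric shortest path lengths can have superpolynomially many breakpoints [3].

Handler and Zang [6] chose the points by intersecting tangents. Their method was found again by Jüttner, Szviatovszki, Mécs and Rajkó [9] and is now called LARAC. Jüttner [8] proved it strongly polynomial using results from fractional combinatorial optimization. Xiao, Thulasiraman, Xue and Jüttner [16, Theorem 10] obtained the bound $O((m+n\log n)^2)$; see also [15]. This is the main complexity theorem of [16], and it is the theorem we reprove.

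The proof in [16], the simplest known to us, applies Megiddo's parametric search [12]. Dijkstra's algorithm with Fibonacci heaps is run on symbolic labels that depend on the unknown maximizer $\lambda^*$. Each comparison, including those inside the heap, goes to an oracle that locates a number relative to $\lambda^*$. The oracle rests on two structural claims about $L$. A feasible path is obtained by a further modification, for which [16] refers to [15].

Our proof needs no symbolic execution, no comparison with $\lambda^*$ and no separate recovery of a path. It rests on one observation. Grow a shortest path tree while increasing $\lambda$, and watch the cheapest path that leaves the tree. *A path can overtake the cheapest one at most once*, and only $m$ paths ever compete, one for each link. Fibonacci heaps play no part in this count, and Section IV removes them from the running time as well.

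Several ingredients are borrowed. The rule for growing the tree is Dijkstra's [4], and the stopping rule is that of LARAC. Narrowing an interval by tests at crossing points is Megiddo's idea, as is binary search over a batch of such points [12], [13]. Karp and Orlin [11] and Young, Tarjan and Orlin [17] sweep a parameter through all changes of a shortest path tree when its coefficients are $0$ or $-1$. Our counting argument is akin to the linear bound for lower envelopes of rays [14]. What we add is the sweep below and its count of one test per node or link, which we have not found in earlier work.

In a similar spirit, Aissi, McCormick and Queyranne [1] replace generic parametric search by direct algorithms for global minimum cuts. Parametric search can also be accelerated by parallel shortest path algorithms [10], [13]. Our aim is simplicity, and we do not claim the fastest running time.

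Section II states the problem and the stopping rule. Section III presents the sweep and proves the theorem. Section IV, which that proof does not need, gives the variant without Fibonacci heaps. Section V is a summary.

## II. The CSP Problem and its Relaxation

Let $G(N,E)$ be a directed network with $n$ nodes, $m$ links and distinct nodes $s$ and $t$. Every link has a nonnegative cost and a nonnegative delay. For a path $p$, write $c(p)$ and $d(p)$ for the total cost and delay, and put
$$c_\lambda(p)=c(p)+\lambda\, d(p),\qquad \lambda\ge 0 .$$
A path is *$c_\lambda$-minimal* if it minimizes $c_\lambda$ among the paths with the same ends. An $s$-$t$ path is *feasible* if $d(p)\le T$. Arithmetic operations and comparisons take unit time.

**RELAX-CSP:** Find weights $y_p\ge0$ on the $s$-$t$ paths that minimize $\sum y_p\,c(p)$ subject to $\sum y_p=1$ and $\sum y_p\,d(p)\le T$.

This is equivalent to the formulation by unit flows. Such a flow decomposes into paths and cycles, and discarding the cycles increases neither cost nor delay.

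**DUAL-RELAX-CSP:** Maximize $L(\lambda)=\min_p c_\lambda(p)-\lambda T$ over $\lambda\ge0$, where $p$ ranges over the $s$-$t$ paths.

For all admissible weights $y$ and all $\lambda\ge0$,
$$L(\lambda)\;\le\;\sum y_p\,c_\lambda(p)-\lambda T\;\le\;\sum y_p\,c(p). \tag{1}$$
So $\lambda$ and $y$ are both optimal whenever equality holds throughout. This gives the familiar stopping rule.

**Claim 1** [6], [9]: Suppose that two $s$-$t$ paths are $c_\lambda$-minimal and exactly one of them is feasible. Then $\lambda$ maximizes $L$, and the convex combination of the two paths that has delay $T$ solves RELAX-CSP.

***Proof***: For this combination, both inequalities in (1) are equalities. ■

Fix any deterministic shortest path routine, and let $r_\lambda$ be the $c_\lambda$-minimal $s$-$t$ path it returns. Its way of breaking ties does not matter.

Two calls dispose of the trivial cases. A minimum delay computation shows whether a feasible path exists. If none does, RELAX-CSP is infeasible and $L$ is unbounded. If $r_0$ is feasible, then $r_0$ and $\lambda=0$ give equality in (1). From now on we assume that **a feasible path exists and $r_0$ is infeasible**.

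## III. Strong Polynomiality of DUAL-RELAX-CSP: A Sweep Based Algorithm

The algorithm keeps an interval $[a,b]$ of multipliers and a growing set $S$ of nodes. Each $u\in S$ has an $s$-$u$ path $p_u$ inside $S$, which is never changed once assigned. When $b=\infty$, we read $[a,b]$ as $[a,\infty)$.

An *exit* is any path from $s$ whose last node is outside $S$. A *candidate* is an exit formed by some $p_u$ followed by one link $(u,v)$. Since $t$ is reachable from $s$, candidates exist as long as $t\notin S$.

```
Procedure SWEEP(s, t, T)
1  a := 0;  b := ∞;  S := {s};  p_s := the path with no links
2  while t ∉ S do
3     p := a candidate of least c_a(p), with ties broken by least d(p)
4     x := the minimum of b and all ratios (c(q) − c(p)) / (d(p) − d(q)),
           where q is a candidate with d(q) < d(p)
5     if x < b and r_x is infeasible then a := x                  (advance)
6     else b := x;  add the last node v of p to S;  p_v := p      (settle)
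7  if p_t is feasible then return a else return b
end procedure
```

Fig. 1. SWEEP algorithm

**Description of the algorithm:** The candidate $p$ is cheapest at $a$. The number $x$ is the first point at which another candidate overtakes $p$, or $b$ if that comes sooner. At most one shortest path computation decides whether to advance to $x$ or to accept $p$ on $[a,x]$.

The first claim is Dijkstra's argument, applied on an interval.

**Claim 2**: Throughout the algorithm, $a<b$ and every $p_u$ is $c_\lambda$-minimal for all $\lambda\in[a,b]$. In each iteration, $x>a$ and $p$ minimizes $c_\lambda$ among all exits for every $\lambda\in[a,x]$.

***Proof***: The first assertion holds initially. Assume it holds at the start of an iteration.

By line 3, a candidate $q$ with $d(q)\ge d(p)$ is no cheaper than $p$ at any $\lambda\ge a$. A candidate with $d(q)<d(p)$ is strictly more expensive than $p$ at $a$, and remains so until $\lambda$ reaches its ratio in line 4. Thus $x>a$, and $p$ is a cheapest candidate on all of $[a,x]$.

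Now take any exit, and let $(u,v)$ be its first link that leaves $S$. Replace the part before this link by $p_u$, and delete the part after it. The result is a candidate, and $c_\lambda$ has not increased for any $\lambda\in[a,b]$. Hence $p$ is a cheapest exit on $[a,x]$. In particular, it is a cheapest path to its own last node there, so line 6 preserves the first assertion. Line 5 preserves it because it only shrinks the interval to $[x,b]$, with $x<b$. ■

The second claim is the observation announced in the introduction.

**Claim 3**: The algorithm advances at most $m$ times.

***Proof***: In an advance $x<b$, so some candidate $q$ attains the minimum in line 4. Choose one and call it the *challenger*. It satisfies $c_x(q)=c_x(p)$, so by Claim 2 it is a cheapest exit at $x$. Also $d(q)<d(p)$, so
$$c_\lambda(p)<c_\lambda(q)\qquad\text{for all }\lambda<x. \tag{2}$$

Suppose that $q$ was also the challenger of an earlier advance, to a point $x'\le a<x$. Then $q$ was, at that time, a cheapest exit at $x'$. Since $S$ only grows, $p$ was an exit at that time too. Thus $c_{x'}(q)\le c_{x'}(p)$, contrary to (2).

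The challengers are therefore distinct. Because the paths $p_u$ never change, a candidate is determined by its last link. So there are at most $m$ challengers. ■

**Theorem 1**: For nonnegative costs and delays, RELAX-CSP and DUAL-RELAX-CSP can be solved with at most $m+n+1$ shortest path computations and $O(m)$ further operations per iteration of SWEEP. The algorithm is strongly polynomial and runs in time
$$O\big((m+n)(m+n\log n)\big)\;\subseteq\;O\big((m+n\log n)^2\big).$$

***Proof***: There are at most $n-1$ settling steps and, by Claim 3, at most $m$ advances. Each makes at most one call, and Section II makes two more.

By lines 5 and 6, $r_a$ is always infeasible, and $r_b$ is feasible whenever $b$ is finite. We keep these two paths as they are computed. At termination, $p_t$ is $c_\lambda$-minimal on all of $[a,b]$ by Claim 2. There are two cases.

a) $p_t$ is feasible. Then Claim 1 applies to $p_t$ and $r_a$ at $\lambda=a$.

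b) $p_t$ is infeasible. A feasible path has smaller delay than $p_t$ and is therefore cheaper for large $\lambda$, so $b$ is finite. Then Claim 1 applies to $p_t$ and $r_b$ at $\lambda=b$.

In both cases the returned multiplier $\lambda^*$ is optimal. We also have an optimal solution of RELAX-CSP and a feasible $c_{\lambda^*}$-minimal path.

Store the cost, delay and last link of each $p_u$. Lines 3 and 4 are then two scans of the links. Each call takes $O(m+n\log n)$ time, the bound of Fredman and Tarjan [5] for shortest paths with nonnegative weights. Finally, each test point is a difference of two path costs divided by a difference of two path delays. So for rational input, all numbers have polynomial size. ■

## IV. Removing the Fibonacci Heaps: A Doubling Search Based Variant

Consecutive advances can be made together. Claim 3 then bounds the number of calls so well that an elementary heap suffices.

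**Theorem 2**: For nonnegative costs and delays, RELAX-CSP and DUAL-RELAX-CSP can be solved with $O(n\log k)$ shortest path computations, where $k=2+\lfloor m/n\rfloor$. If these use Dijkstra's algorithm with a $k$-ary heap, the total time is $O(n(m+n)\log(m+n))$.

***Proof***: Divide the run of SWEEP into fewer than $n$ phases, each consisting of some number $j\ge0$ of advances followed by one settling step. The candidates do not change within a phase.

At the start of a phase, compute the lower envelope of the candidate lines $\lambda\mapsto c_\lambda(q)$. Sorting by slope and scanning with a stack does this in $O(m\log(m+n))$ time. Let $x_1<\dots<x_h$ be the breakpoints of the envelope in $(a,b)$, and put $x_0=a$ and $x_{h+1}=b$. When the left end of the interval is $x_i$, line 3 selects the piece of the envelope just to the right of $x_i$, and line 4 gives $x_{i+1}$. Hence $j$ is the length of the initial run of infeasible paths in $r_{x_1},\dots,r_{x_h}$.

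For $\lambda<\mu$, adding the inequalities $c_\lambda(r_\lambda)\le c_\lambda(r_\mu)$ and $c_\mu(r_\mu)\le c_\mu(r_\lambda)$ gives $d(r_\mu)\le d(r_\lambda)$. So all paths after that initial run are feasible. We can therefore find $j$ with $O(\log(j+2))$ calls, by probing the indices $1,2,4,\dots$ (capped at $h$) and then bisecting, as in [2]. We then set $a:=x_j$ and perform the settling step. The phase ends in the same state as in SWEEP.

By Claim 3, the values of $j$ sum to at most $m$. Pad them with zeros to $n$ values. By concavity of the logarithm,
$$\sum\log(j+2)\le n\log(2+m/n)=O(n\log k).$$

A $k$-ary heap on $n$ items has $H=O(1+\log n/\log k)$ levels. An insertion or key decrease takes $O(H)$ time, and a deletion of the minimum takes $O(kH)$ time. One call thus takes $O((m+nk)H)=O((m+n)H)$ time [7]. All calls together take
$$O\big(n(m+n)(\log k+\log n)\big)=O\big(n(m+n)\log(m+n)\big)$$
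time, because $kn\le m+2n$. This also covers the computation of the envelopes. ■

Since $n\ln(m+n)\le m+n\ln n$, this bound is again $O((m+n\log n)^2)$. For $n-1\le m\le n^2$ it is $O(mn\log n)$.

## V. Summary

We have reproved the $O((m+n\log n)^2)$ bound of [16] for the relaxed CSP problem with one delay constraint and nonnegative data. The proof uses weak duality, Dijkstra's rule and the fact that no path overtakes the cheapest exit twice. It requires no assumption of integrality or general position, and it yields primal and dual solutions after at most $m+n+1$ shortest path computations. With doubling search, the same count gives $O(n(m+n)\log(m+n))$ time using only elementary heaps.
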